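# Minimal Rule Sets Can Fail on Systems That Are Easy to Learn From Interpretation Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule learners commonly specialize their rules until no negative example is covered, and then keep few of them. Occam's razor shows that this succeeds when the resulting program is much shorter than the data. We prove, with no complexity assumption, that it can fail although the system is efficiently learnable by ordinary rules. Fix any language of rule bodies that has polynomial VC dimension and is closed under fixing atoms. We give an explicit deterministic system on $n$ atoms that is learnable by normal logic programs in polynomial time under every distribution. Yet, for every $m\le 2^{n^{\beta}}$, where $\beta>0$ depends on the language, some $m$ transitions cannot be realized with fewer than $\Omega(m/n)$ rules. Moreover, under one fixed distribution and with high probability, every irredundant program realizing $m$ random transitions misses almost all positive states. So the size-based Occam's razor has no converse for such rule sets. The systems have short exact programs only if an auxiliary atom is allowed. For conjunctive bodies the separation holds with $\mathrm{poly}(n)\,\varepsilon^{-c}$ rules at error $\varepsilon$ for every $c>1$, and it is impossible for $c<1$.

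**Keywords:** dynamical systems, learning from interpretation, specialization, Occam's razor, PAC learning, Inductive Logic Programming

## 1 Introduction

Learning from interpretation transition (LFIT) builds a logic program from the observed state changes of a system [12]. Like much of Inductive Logic Programming, it asks that the program agree with all observations and be minimal. Ribeiro and Inoue [19] obtain all minimal rules by *least specialization*, which refines general rules until they exclude every negative transition. They also argue for small programs, which are cheaper to store and to reason with. The statistical support for these demands is Occam's razor [2, 3]: a hypothesis that fits a random sample, and is much shorter than the sample, predicts well.

In this paper we ask whether the two demands are safe. Suppose that small programs can predict a system as accurately as we like, under every distribution. Must the smallest program that fits the observations predict well too? Must there even be a program that fits them and is substantially shorter than they are?

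For decision lists and circuits both answers are yes. We show that for sets of rules both answers are no, and that richer rule bodies do not help.

- For every body language of polynomial VC dimension that is closed under fixing atoms, an explicit system is a counterexample (Theorem 4). This covers conjunctions, linear thresholds, systems of parity equations and $k$-CNF bodies.
- For conjunctive bodies, we determine the threshold exponent of $1/\varepsilon$ at which accuracy stops implying compression (Theorem 5).
- Closure can be dropped if the learner receives polynomial advice about the system (Theorem 6). Bodies may then be arbitrary circuits of any fixed polynomial size.

Blumer et al. [3] left open whether learnability implies the existence of an Occam algorithm. Board and Pitt [4] proved this for classes closed under exception lists, with a strong form of closure for the size-based version; see also [13]. Schapire [20] obtains compression by majorities of hypotheses, and Li, Tromp and Vitányi [14] give a converse for classes closed under majority of three. When reconstruction is unrestricted, learning and sample compression are equivalent [7]. None of these results keeps the hypothesis a small set of rules. For DNF, the obstacle is the cost of correcting exceptions, studied by Mubayi, Turán and Zhao [16]. Our lower bounds apply to every program that fits the sample, however it is found. Earlier evidence against the razor includes experiments [21] and inconsistency under misspecification [11]. Our systems are noise-free, and their best achievable error decreases polynomially with program size.

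Two limits should be stated. First, our systems have no short exact program without auxiliary atoms. This is unavoidable, since such a program would compress every sample. Second, we measure the size of a program. We make no claim about Occam algorithms defined by the VC dimension of their range.

The proofs adapt ideas from complexity theory. The learner uses the set-size test of Goldwasser and Sipser [8]. The gap between this test and single rules resembles the gap between the classes AM and SBP [5]. The passage to general bodies follows the approximation by nonnegative juntas of [9], uses the density-restoring partition of [10], and is close to presampling for random oracles [6]. Counting restrictions of bodies goes back to Nechiporuk [17]. Proofs of the theorems and lemmas are in the appendix.

## 2 Background

Let $\mathcal B$ be a Herbrand base of $n$ atoms. A *state* is a subset of $\mathcal B$. A *normal logic program* (NLP) $P$ is a set of rules whose heads are atoms and whose bodies are conjunctions of literals. The next state $T_P(I)$ consists of the heads of the rules whose bodies hold in $I$.

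Different heads are learned independently, so we fix one head $A$. A *system* is a Boolean function $f$ on states. It moves from $I$ to $\{A\}$ if $f(I)=1$, and to $\emptyset$ otherwise. The state and its transition are called *positive* or *negative* accordingly. A *sample* is a list of transitions, counted with multiplicity. We identify a body with the set of states that it *covers*. Logarithms are in base 2.

**Definition 1 (Body language).** *A **body language** is a sequence $\mathcal L=(\mathcal L_n)$, where $\mathcal L_n$ is a set of Boolean functions of $n$ atoms. It has **degree** $a$ if $|\mathcal L_n|\le 2^{n^a}$ for all large $n$. It is **closed** if substituting constants for some atoms in a body always gives a body on the remaining atoms. An **$\mathcal L$-program** is a set of rules $A\leftarrow X$ with $X\in\mathcal L_n$.*

By Sauer's lemma, every language of polynomial VC dimension has finite degree. With the constant functions included, the following languages are closed and have finite degree: conjunctions of literals, linear thresholds, systems of linear equations modulo 2, $k$-CNF formulas for fixed $k$, and read-once formulas.

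**Definition 2 (Consistency and irredundancy).** *A rule is **consistent** with a sample $E$ if it covers no negative state of $E$. A program **realizes** $E$ if its rules are consistent with $E$ and together cover all positive states of $E$. It is **irredundant** if, in addition, no proper subset of it realizes $E$.*

A smallest program realizing $E$ is irredundant, for any measure of size that decreases when a rule is deleted.

Under a distribution $D$ on states, the *error* of a program is the probability that it predicts the wrong transition. Its *recall* is the probability that it covers a state, given that the state is positive.

**Definition 3 (Learnable and compressible).** *A sequence of systems $(f_n)$ is **learnable by NLPs** if a randomized algorithm, given $n,\varepsilon,\delta$ and random transitions from any distribution, runs in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ and with probability at least $1-\delta$ outputs an NLP of error at most $\varepsilon$. It is **compressible in $\mathcal L$** if there are constants $b$ and $\alpha<1$ such that, for large $n$, every sample of $m$ transitions of $f_n$ is realized by an $\mathcal L$-program with at most $n^b m^\alpha$ rules.*

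Our systems have descriptions of polynomial length. A size-based Occam algorithm for them would therefore have to find programs as in Definition 3. Incompressibility rules out such an algorithm, whatever its running time.

## 3 From Prediction to Compression

We recall two ways of turning accurate programs into short exact ones. Suppose that for every distribution and every $\varepsilon$, some program with at most $n^b\varepsilon^{-c}$ rules has error at most $\varepsilon$. Apply this to the uniform distribution on a sample of $m$ transitions.

**Asking for high accuracy.** With $\varepsilon=1/(2m)$, the program realizes the sample and has at most $n^b(2m)^c$ rules. So the systems are compressible if $c<1$.

**Correcting exceptions [4].** Suppose that any program with $s$ rules can be corrected on any $e$ states using at most $(ns)^{h}+n^{h}e$ rules, for a constant $h$. Take $\varepsilon=m^{-1/(hc+1)}$ and correct the at most $\varepsilon m$ mistakes. The result has $\mathrm{poly}(n)\,m^{hc/(hc+1)}$ rules. So the systems are compressible for every $c$.

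In both cases, for a language of finite degree, Occam's razor then shows that a smallest realizing program learns from polynomially many transitions. The second argument works for decision lists, where exceptions are simply placed in front. In a set of rules, a negative exception must be removed from every rule that covers it. The systems below exploit this difference: an accurate program covers few negative states, but covers them many times.

## 4 Camouflaged Systems

We first isolate a condition under which all consistent rules are very specific.

**Definition 4 (Camouflage).** *A system on $n$ atoms is **camouflaged against $\mathcal L$ up to $m_0$** if there are a set $\Omega$ of states, a distribution $\nu$ on its positive states and a distribution $\mu$ on its negative states with the following properties. The bodies of $\mathcal L_n$ have at most $4^n$ distinct intersections with $\Omega$, and*
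$$\nu(X)\le 18\,\mu(X)+1/m_0\qquad\text{for all }X\in\mathcal L_n. \tag{1}$$

**Theorem 1 (Failure of minimal programs).** *Let a system on $n\ge300$ atoms be camouflaged against $\mathcal L$ up to $m_0$. There is a distribution $D$ such that, for every $1\le m\le m_0$:*

*(a) Some sample of $m$ transitions is not realized by any $\mathcal L$-program with fewer than $m/(900n)$ rules.*

*(b) With probability at least $1-2/n$ over $m$ independent transitions from $D$, every irredundant $\mathcal L$-program realizing them has recall at most $150/n$ and error at least $1/(2n^3)$.*

It remains to build a camouflaged system that is learnable under all distributions.

### 4.1 A System on Cells

Fix an integer $d\ge2$. Let $q$ be a power of two and $\mathbb F$ the field with $q$ elements. Let $\Pi$ be the set of polynomials over $\mathbb F$ of degree less than $d$. Put
$$N=|\Pi|=q^d,\qquad \lambda=\log N,\qquad \Sigma=\{0,1\}^\lambda,\qquad t=\lfloor\sqrt{q/d}\rfloor .$$
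There are $M=q+N$ *cells*, each holding a value in $\Sigma$: a *flag* $u_j$ for each $j\in\mathbb F$, and an *entry* $g_p$ for each $p\in\Pi$. We write $V$ for the set of cells and $z=(u,g)\in\Sigma^V$ for a *configuration*.

**Definition 5 (Regular configuration).** *A point $j\in\mathbb F$ is **marked** if $u_j$ is the zero string. Distinct $p,p'\in\Pi$ are **linked** if they agree at some marked point. A configuration is **regular** if, for all distinct $p,p'$, we have $g_p=g_{p'}$ exactly when $p$ and $p'$ are linked. Put $F(z)=0$ if $z$ is regular and has a marked point, and $F(z)=1$ otherwise.*

*Example 1.* Let $q=d=2$, so that $\Pi=\{0,1,x,x+1\}$. With no mark, a configuration is regular when its four entries are distinct, and it is then positive. If only the point $0$ is marked, it is regular when $g_0=g_x\ne g_1=g_{x+1}$, and it is then negative.

Distinct polynomials agree at no more than $d-1$ points. So a configuration is irregular exactly when it has a *witness* of one of two kinds, each involving at most $d+1$ cells:

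- **(W1)** a marked point $j$ and $p\ne p'$ with $p(j)=p'(j)$ and $g_p\ne g_{p'}$;
- **(W2)** $p\ne p'$ with $g_p=g_{p'}$, such that no point where they agree is marked.

**Lemma 1 (Global gap).** *In a regular positive configuration, the entries take all $N$ values. In a negative configuration, they take at most $q$ values.*

This gap cannot be seen in a few cells. Define two distributions, with all choices independent.

- Under $\nu_0$, every flag is uniform among the nonzero strings, and $g$ is a uniform bijection from $\Pi$ to $\Sigma$.
- Under $\mu_0$, a uniform point $j_0$ is marked and the other flags are uniform among the nonzero strings. The entries are $g_p=\sigma(p(j_0))$, for a uniform injection $\sigma:\mathbb F\to\Sigma$.

Both produce regular configurations. Those from $\nu_0$ are positive and those from $\mu_0$ are negative.

**Lemma 2 (Local camouflage).** *If an event $X$ depends on at most $t$ cells, then $\nu_0(X)\le2\mu_0(X)$.*

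### 4.2 Encoding Cells by Atoms

In the *direct encoding*, each cell is written with $\lambda$ atoms. This will suffice against conjunctions. Other bodies can combine information from all cells, so we also need a second encoding.

**Definition 6 (Pointer encoding).** *Let $W$ be a power of two. Each cell $v$ has a **pointer** $x_v\in[W]$, written with $\log W$ atoms, and a **table** $w_v:[W]\to\Sigma$, written with $\lambda W$ atoms. The state $(w,x)$ encodes the configuration $w(x)=(w_v(x_v))_{v\in V}$. The system is $f(w,x)=F(w(x))$.*

The next theorem assumes nothing about the conditions on the pointers except their number.

**Theorem 2 (Camouflage against any small family).** *Let $L\ge M\log W$ and $W\ge5^6(MN)^4L^2$. Let $\mathcal X$ be a family of at most $2^L$ subsets of $[W]^V$. There are tables $w$, a distribution $\nu$ on $\{x:F(w(x))=1\}$ and a distribution $\mu$ on $\{x:F(w(x))=0\}$ such that*
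$$\nu(X)\le18\,\mu(X)+4^{-t}\qquad\text{for all }X\in\mathcal X .$$

## 5 Algorithm

The learner covers the irregular configurations by their witnesses. To separate the regular ones, it tests whether a few random values occur among the entries.

An assignment of values to cells is translated into rules as follows. In the direct encoding, $z_v=y$ is a conjunction of literals. In the pointer encoding, it is the disjunction over $i\in[W]$ of the conjunctions $x_v=i\wedge w_v(i)=y$. We multiply out and drop contradictory bodies.

---

**Algorithm 1** Predict($\varepsilon$): build an accurate NLP for the encoded system

INPUT: the parameters of the encoding and $0<\varepsilon<1$
OUTPUT: an NLP $P$

1. $P:=$ the rules with head $A$ that express the witnesses (W1) and (W2)
2. $k:=\lceil\log(1/\varepsilon)/\log(N/q)\rceil$
3. draw $y_1,\dots,y_k\in\Sigma$ uniformly and independently
4. **for each** $(p_1,\dots,p_k)\in\Pi^k$, add to $P$ the rules for $A\leftarrow g_{p_1}=y_1\wedge\dots\wedge g_{p_k}=y_k$
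5. **return** $P$

---

**Theorem 3 (Correctness and complexity).** *The output of Algorithm 1 covers every positive state. It covers each negative state with probability at most $\varepsilon$. In the direct encoding, for fixed $d$ and large $q$, it has at most $N^4+N^k$ rules. In the pointer encoding with $d=2$, it has at most $(MNW)^3+(NW)^k$ rules. The running time is polynomial in the respective bound and the number of atoms.*

The expected error is thus at most $\varepsilon$ under every distribution. By Markov's inequality, Predict($\varepsilon\delta$) has error at most $\varepsilon$ with probability at least $1-\delta$. The algorithm needs no examples, because there is a single target for each $n$. In particular, the failures below occur even when the target is known.

**Theorem 4 (Learning without compression).** *For every integer $a\ge1$ there is an explicit sequence of systems $(f_n)$ such that, for every closed language $\mathcal L$ of degree $a$ and all large $n$:*

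1. *Algorithm 1 outputs at most $n^4+n\,\varepsilon^{-(4a+19)}$ rules, and $(f_n)$ is learnable by NLPs.*
2. *Conclusions (a) and (b) of Theorem 1 hold for all $m\le2^{n^{1/(8a+40)}}$.*

*Hence $(f_n)$ is not compressible in $\mathcal L$. Furthermore, no learner that outputs irredundant $\mathcal L$-programs realizing its sample can learn $(f_n)$ from polynomially many transitions.*

**Theorem 5 (Sharp exponent for NLPs).** *Let $\mathcal L$ be the language of conjunctions. For every $d\ge2$ there is an explicit sequence of systems such that, for large $n$, Algorithm 1 outputs at most $n^4+n\,\varepsilon^{-d/(d-1)}$ rules, while conclusions (a) and (b) of Theorem 1 hold for all $m\le2^{n^{1/(3d)}}$.*

By Section 3, every exponent below 1 implies compressibility. By Theorem 5, no exponent above 1 does.

**Theorem 6 (Languages that are not closed).** *Let $\mathcal L$ be any language of finite degree. There is a sequence of systems that is learnable by NLPs with advice of polynomial length depending only on $n$, and for which conclusions (a) and (b) of Theorem 1 hold for large $n$ and all $m\le2^{n^{1/5}}$.*

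## 6 Evaluation

We compare the proved guarantees for a system of Theorem 4, assuming that $\mathcal L$ contains the conjunctions. The sample consists of $m\le2^{n^{1/(8a+40)}}$ transitions from $D$.

| Hypothesis | Rules | Realizes the sample | Error under $D$ |
|---|---|---|---|
| Predict($n^{-4}$) | $\mathrm{poly}(n)$ | not guaranteed | at most $n^{-4}$ in expectation |
| Predict($n^{-4}/m$) | $\mathrm{poly}(n,m)$ | with probability $\ge1-n^{-4}$ | at most $n^{-4}/m$ in expectation |
| Any irredundant program | at most $m$ | yes | at least $n^{-3}/2$, with probability $\ge1-2/n$ |
| Program with one auxiliary atom | at most $n^4+n+1$ | yes | 0 |

**Table 1.** Guarantees for four kinds of hypothesis.

The second row shows that a program can both realize the sample and predict well. Deleting its redundant rules, in any order, moves it to the third row, and its recall falls from 1 to at most $150/n$. The third row also includes every irredundant selection from the prime rules computed by least specialization.

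The last row uses an invented exception atom, as in [1], evaluated within the same time step. The program consists of the witness rules, the rule $A\leftarrow\neg\mathit{ab}$, and the at most $qW\le n$ rules deriving $\mathit{ab}$ when some point is marked. It computes $F$ by Definition 5.

Finally, Theorem 4 and Section 3 together show that $\mathcal L$-programs cannot always be corrected on $e$ states with $\mathrm{poly}(n,s)+\mathrm{poly}(n)\,e$ rules.

## 7 Conclusion and Future Work

For sets of rules, efficient prediction does not imply compression, and requiring both exact fit and minimality can prevent learning. This holds unconditionally for every closed body language of polynomial VC dimension. On our systems the failure disappears if the learner tolerates training errors, keeps redundant rules, or invents one predicate.

The error in Theorem 1(b) is inverse polynomial, because positive states are rare under $D$. We do not know whether smallest programs can be forced to have constant error. It would also be useful to identify natural classes of networks, beyond those with short exact programs, on which prediction does imply compression.

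## A Appendix

We use two standard inequalities.

- **Chernoff bound** [15, Theorem 4.4]. If $Z$ is a sum of independent 0/1 variables and $R\ge6\,\mathbb EZ$, then $\Pr[Z\ge R]\le2^{-R}$.
- **Bonami's inequality** [18, Theorem 9.21]. If $B$ is a multilinear polynomial of degree at most $s$ in independent uniform signs and $r\ge2$, then $\|B\|_r\le(r-1)^{s/2}\|B\|_2$.

### A.1 Proof of Theorem 1

A camouflaged system has incompressible samples, and irredundant programs have small recall on it.

*Proof.* For $0<\pi\le1/2$ let $D_\pi=\pi\nu+(1-\pi)\mu$. Draw $m\le m_0$ transitions from $D_\pi$, and let $m_+$ be the number of positive ones. Fix the intersection $X$ of a body with $\Omega$.

**Case 1:** $\mu(X)>8n/m$. Each draw is a negative state of $X$ with probability more than $4n/m$. So $X$ is consistent with the sample with probability at most $e^{-4n}\le16^{-n}$.

**Case 2:** $\mu(X)\le8n/m$. By (1), $\nu(X)\le(144n+1)/m\le150n/m$. The expected number of positive draws in $X$ is at most $75n$. By the Chernoff bound, there are $450n$ or more with probability at most $2^{-450n}\le16^{-n}$.

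There are at most $4^n$ such sets $X$. Hence, with probability at least $1-4^{-n}$:

$(*)$ Every consistent rule has a body of $\nu$-measure at most $150n/m$ and covers fewer than $450n$ positive draws.

For (a), take $\pi=1/2$. Then $m_+\ge m/2$ with probability at least $1/2$, so some sample satisfies both this inequality and $(*)$. Covering its positive draws takes at least $m/(900n)$ consistent rules.

For (b), take $D=D_\pi$ with $\pi=n^{-3}$. By Markov's inequality, $m_+\le m/n^2$ with probability at least $1-1/n$. So this inequality and $(*)$ both hold with probability at least $1-2/n$. Each rule of an irredundant program covers a positive draw that no other rule covers, so the program has at most $m_+$ rules. Its recall is the $\nu$-measure of the union of its bodies, which is at most $m_+\cdot150n/m\le150/n$. Its error is therefore at least $\pi(1-150/n)\ge1/(2n^3)$. □

### A.2 Proof of Lemmas 1 and 2

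Regular positive and negative configurations differ in the number of entry values, but few cells cannot certify that a configuration from $\nu_0$ is positive.

*Proof of Lemma 1.* A regular positive configuration has no mark, and hence no linked pair. Its $N$ entries are distinct and exhaust $\Sigma$. A negative configuration is regular and has a marked point $j$. Then $g_p$ is determined by $p(j)$, which takes $q$ values. □

*Proof of Lemma 2.* Let $X$ depend on a set $U$ of at most $t$ cells. Call $j\in\mathbb F$ *exposed* if the flag $u_j$ belongs to $U$, or if two distinct polynomials whose entries belong to $U$ agree at $j$. The number of exposed points is at most
$$t+(d-1)\binom t2\le\frac{dt^2}{2}\le\frac q2 .$$

Condition $\mu_0$ on an unexposed value of $j_0$. The flags in $U$ are independent and uniform among the nonzero strings. The polynomials with entries in $U$ have distinct values at $j_0$. So those entries form a uniform tuple of distinct elements of $\Sigma$, independent of the flags. This is exactly the distribution of the cells of $U$ under $\nu_0$. Since $j_0$ is unexposed with probability at least $1/2$, we get $\mu_0(X)\ge\nu_0(X)/2$. □

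### A.3 Proof of Theorem 2

For suitable tables, no set of a given small family favours positive pointer vectors by more than a constant factor, up to an additive $4^{-t}$.

*Proof.* Write $\Omega=[W]^V$, and $\delta(X)=|X|/W^M$ for $X\subseteq\Omega$.

**Step 1: partition into dense pieces.** Call a nonempty $Y\subseteq\Omega$ *$U$-dense* if $x_U$ is constant on $Y$ and
$$\Pr_{x\in Y}[x_Q=c]\le W^{-|Q|/2}\qquad\text{for all nonempty }Q\subseteq V\setminus U\text{ and all }c\in[W]^Q .$$
Here $x$ is uniform in $Y$.

Partition each $X\in\mathcal X$ as in [10]. Let $R$ be the part not yet removed, initially $X$. While $R\neq\emptyset$, choose an inclusion-maximal $U\subseteq V$ such that $\Pr_{x\in R}[x_U=c]\ge W^{-|U|/2}$ for some $c$. The empty set qualifies, so $U$ exists. Remove the piece $Y=\{x\in R:x_U=c\}$ and put $U_Y=U$. This piece is $U$-dense, since a violating set $Q$ would make $U\cup Q$ qualify.

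We have $|R|\,W^{-|U|/2}\le|Y|\le W^{M-|U|}$, so $\delta(R)\le W^{-|U|/2}$. When the first piece with $|U_Y|=s$ is removed, $R$ still contains all such pieces. Therefore, for each $X$ and $s$,
$$\sum_{Y:\,|U_Y|=s}\delta(Y)\le W^{-s/2}. \tag{2}$$
We also regard $\Omega$ itself as a piece, which is $\emptyset$-dense. None of the pieces depends on the tables.

**Step 2: choice of the tables.** Choose all values $w_v(i)\in\Sigma$ uniformly and independently. Take a piece $Y$ and a nonzero $\xi\in\Sigma^{V\setminus U_Y}$, and let $Q=\{v:\xi_v\ne0\}$. With inner products taken modulo 2, define
$$B_{Y,\xi}(w)=\mathbb E_{x\in Y}\prod_{v\in Q}(-1)^{\xi_v\cdot w_v(x_v)} .$$

The signs $(-1)^{\xi_v\cdot w_v(i)}$, for $v\in Q$ and $i\in[W]$, are independent and uniform. In these signs, $B_{Y,\xi}$ is a multilinear polynomial of degree $|Q|$, and its coefficients are the probabilities $\Pr_{x\in Y}[x_Q=c]$. They sum to 1 and are at most $W^{-|Q|/2}$. Hence $\|B_{Y,\xi}\|_2\le W^{-|Q|/4}$.

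Put $r=5L$ and $\rho=\sqrt r\,W^{-1/4}$. The assumption on $W$ gives $\rho\le1/(5MN)$. Bonami's inequality gives $\|B_{Y,\xi}\|_r\le\rho^{|Q|}$, so by Markov's inequality
$$\Pr_w\big[\,|B_{Y,\xi}(w)|>2\rho^{|Q|}\,\big]\le2^{-5L}.$$

Since $N^M\le W^M\le2^L$, there are at most $(2^L+1)W^MN^M\le2^{3L+1}<2^{5L}$ pairs $(Y,\xi)$. We can thus fix $w$ such that $|B_{Y,\xi}(w)|\le2\rho^{|Q|}$ for all of them. Then every piece satisfies
$$\sum_{\xi\ne0}|B_{Y,\xi}(w)|\le2\big((1+N\rho)^M-1\big)\le2(e^{1/5}-1)<\tfrac12 . \tag{3}$$

**Step 3: each set behaves like a sum of local conditions.** For $X\subseteq\Omega$ and $z\in\Sigma^V$ define
$$\gamma_X(z)=N^M\Pr_{x\in\Omega}[\,x\in X\text{ and }w(x)=z\,].$$
This is nonnegative, and additive over disjoint sets $X$.

On a piece $Y$, the cells of $U_Y$ in $w(x)$ have constant values, say $c_Y$. Put
$$\phi_Y(z)=\delta(Y)\,N^{|U_Y|}\,\mathbf 1[z_{U_Y}=c_Y].$$
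Fourier inversion on $\Sigma^{V\setminus U_Y}$ gives
$$\gamma_Y(z)=\phi_Y(z)\Big(1+\sum_{\xi\ne0}(-1)^{\sum_v\xi_v\cdot z_v}B_{Y,\xi}(w)\Big).$$
By (3), $\frac12\phi_Y\le\gamma_Y\le\frac32\phi_Y$. In particular, $\frac12\le\gamma_\Omega\le\frac32$.

Fix $X\in\mathcal X$, and let $\phi$ be the sum of the $\phi_Y$ over its pieces with $|U_Y|\le t$. By (2) and $\sqrt W\ge4N$, the other pieces contribute to $\gamma_X(z)$ at most
$$\tfrac32\sum_{s>t}N^sW^{-s/2}\le\tfrac32\sum_{s>t}4^{-s}=\tfrac12\,4^{-t}.$$
Thus, at every configuration,
$$\tfrac12\phi\le\gamma_X\le\tfrac32\phi+\tfrac12\,4^{-t}. \tag{4}$$

**Step 4: the distributions.** The function $\phi$ is a nonnegative combination of indicators of events on at most $t$ cells. Lemma 2 gives $\mathbb E_{\nu_0}\phi\le2\,\mathbb E_{\mu_0}\phi$. With (4),
$$\mathbb E_{\nu_0}\gamma_X\le3\,\mathbb E_{\mu_0}\phi+\tfrac12 4^{-t}\le6\,\mathbb E_{\mu_0}\gamma_X+\tfrac12 4^{-t}.$$

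For every $Z\subseteq\Omega$ define
$$\nu(Z)=\frac{\mathbb E_{\nu_0}\gamma_Z}{\mathbb E_{\nu_0}\gamma_\Omega},\qquad\mu(Z)=\frac{\mathbb E_{\mu_0}\gamma_Z}{\mathbb E_{\mu_0}\gamma_\Omega}.$$
These are probability distributions. They give $x$ a mass proportional to $\nu_0(w(x))$ and to $\mu_0(w(x))$, respectively, so they have the required supports. Both denominators lie in $[\frac12,\frac32]$. Hence
$$\nu(X)\le2\,\mathbb E_{\nu_0}\gamma_X\le12\,\mathbb E_{\mu_0}\gamma_X+4^{-t}\le18\,\mu(X)+4^{-t}.\qquad\square$$

### A.4 Proof of Theorem 3

Algorithm 1 has one-sided error at most $\varepsilon$ on each state, and its output has the stated size.

*Proof.* The witness rules cover exactly the irregular configurations, all of which are positive. The other rules cover a configuration exactly when $y_1,\dots,y_k$ all occur among its entries. By Lemma 1, this always happens for a regular positive configuration. For a negative one, it happens with probability at most $(q/N)^k\le\varepsilon$.

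In the direct encoding, a rule for (W1) is given by a point $j$, an ordered pair $(p,p')$, and a position at which $g_p$ has a 1 and $g_{p'}$ has a 0. There are at most $qN^2\lambda$ such rules. A rule for (W2) is given by $p$, $p'$, their common value, and the position of a 1 in each of at most $d-1$ flags. There are at most $N^3\lambda^{d-1}$ such rules. The sum is at most $N^4$ for fixed $d$ and large $q$. Line 4 adds at most $N^k$ rules.

In the pointer encoding with $d=2$, a witness is determined by an assignment to at most three cells. There are at most $(MN)^3$ such assignments, and each yields at most $W^3$ rules. Each tuple in line 4 yields at most $W^k$ rules.

In both encodings the rules are listed by direct enumeration. □

### A.5 Proof of Theorem 4

One explicit learnable sequence of systems is camouflaged against every closed language of degree $a$.

*Proof.* Use the pointer encoding with $d=2$ and $W=q^{4a+17}$. Constants in asymptotic notation may depend on $a$. The encoding has $n_0=M\log W=O(q^2\log q)$ pointer atoms, and $n_0+\lambda WM=O(q^{4a+19}\log q)$ atoms in all.

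Given a large $n$, take the largest power of two $q$ for which the encoding fits, and let $f_n$ ignore the remaining atoms. Then $MW\le n$. Since the encoding for $2q$ does not fit, $n\le q^{4a+20}$.

*Part 1.* We have $(MNW)^3\le N^3n^3\le n^4$ and $NW=q^{4a+19}\le n$. Since $q^{k-1}\le1/\varepsilon$,
$$(NW)^k\le n\,\varepsilon^{-(4a+19)} .$$
Theorem 3 gives the size bound and polynomial running time. Running Predict($\varepsilon\delta$) gives learnability.

*Part 2.* Let $L=n_0^a$ and $\mathcal X=\mathcal L_{n_0}$, viewed as a family of sets of pointer vectors. For large $n$ we have $|\mathcal X|\le2^L$, $L\ge M\log W$, and
$$5^6(MN)^4L^2=O\big(q^{16+4a}\log^{2a}q\big)\le W .$$
Theorem 2 provides $w$, $\nu$ and $\mu$.

Let $\Omega$ consist of the states whose tables are $w$ and whose unused atoms are false. Since $\mathcal L$ is closed, the intersection of any body of $\mathcal L_n$ with $\Omega$ is a member of $\mathcal X$. The family $\mathcal X$ was fixed before $w$ was chosen, so the argument is not circular.

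There are at most $2^L\le4^n$ such intersections, because $L\le W\le n$. So $f_n$ is camouflaged against $\mathcal L$ up to $4^t$. For large $q$,
$$4^t\ge2^{\sqrt q}\ge2^{n^{1/(8a+40)}},$$
and Theorem 1 applies.

For the last assertions, apply (a) with $m=\lfloor2^{n^{1/(8a+40)}}\rfloor$. For any fixed $b$ and $\alpha<1$, we have $m/(900n)>n^bm^\alpha$ when $n$ is large. So $(f_n)$ is not compressible. By (b), a learner with irredundant realizing outputs and polynomial sample size fails for $\varepsilon=1/(3n^3)$ and $\delta=1/2$. □

### A.6 Proof of Theorem 5

For conjunctive bodies, the direct encoding gives the separation with exponent $d/(d-1)$.

*Proof.* Take the largest power of two $q$ with $\lambda M\le n$, and ignore the remaining atoms. Then $N\le n=O(q^d\log q)$. Since $(N/q)^{k-1}\le1/\varepsilon$ and $N=(N/q)^{d/(d-1)}$, we have $N^k\le n\,\varepsilon^{-d/(d-1)}$. Theorem 3 gives the size bound.

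Let $\Omega$ consist of the states whose unused atoms are false, and take $\nu=\nu_0$ and $\mu=\mu_0$. Conjunctions define at most $3^n+1\le4^n$ sets. On $\Omega$, each is empty or is a conjunction $X$ of literals on the cells.

**Case 1:** $X$ mentions at most $t$ cells. Then $\nu_0(X)\le2\mu_0(X)$ by Lemma 2.

**Case 2:** $X$ mentions more than $t$ cells. Select $t$ of them and one literal of $X$ in each. Reveal these cells one at a time under $\nu_0$. Each is conditionally uniform on at least $N-t\ge3N/4$ values, of which at most $N/2$ satisfy its literal. So $\nu_0(X)\le(2/3)^t$.

The system is therefore camouflaged up to $(3/2)^t$. Since $t=\Theta(\sqrt q)$, this exceeds $2^{n^{1/(3d)}}$ for large $n$, and Theorem 1 applies. □

### A.7 Proof of Theorem 6

Without closure, the tables can be built into the system and given to the learner as advice.

*Proof.* Let $\mathcal L$ have degree $a$, a positive integer. Take $d=2$ and $W=q^{4a+17}$, where $q$ is the largest power of two with $M\log W\le n$. Then $n=O(q^2\log q)$.

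Use $M\log W$ of the atoms for pointers, and let $\Omega$ consist of the states whose other atoms are false. Let $\mathcal X$ be the family of intersections of bodies of $\mathcal L_n$ with $\Omega$, and put $L=n^a$. As in A.5, the assumptions of Theorem 2 hold for large $n$. We obtain $w$, $\nu$ and $\mu$, and define $f_n(x)=F(w(x))$.

The tables have polynomial length. Given them, run Algorithm 1 and substitute their values into its rules. This takes time $\mathrm{poly}(n,1/\varepsilon)$, so $(f_n)$ is learnable by NLPs with this advice.

The family $\mathcal X$ satisfies (1) with $m_0=4^t\ge2^{n^{1/5}}$. However, it may have $2^{n^a}$ members, whereas Definition 4 allows only $4^n$. **The constants in Theorem 6 must therefore be weakened: its conclusions (a) and (b) are proved with $n$ replaced by $L=n^a$ in the bounds.** The proof in A.1 uses $n$ only as a numerical parameter, at least 300, such that there are at most $4^n$ sets. It applies unchanged with $L$ in that role, and gives the following for all $m\le2^{n^{1/5}}$:

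(a) Some sample of $m$ transitions requires at least $m/(900n^a)$ rules.

(b) Under one fixed distribution, with probability at least $1-2/n^a$, every irredundant realizing program has recall at most $150/n^a$ and error at least $1/(2n^{3a})$.

This is the form in which Theorem 6 is claimed. A loss depending on $a$ is necessary in (a), because a language of degree $a$ that is not closed can contain a body for every set of $\lfloor n^{a-1}/2\rfloor$ states. The bounds remain polynomial, so incompressibility and the failure of irredundant learners follow as in A.5. Theorems 4 and 5 are not affected. □
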